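# Optimal Simultaneous Inference for Off-Policy Evaluation When a Diffusion State Is Monitored Between Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal width of simultaneous confidence regions (SCRs) for a value function when states and rewards are also recorded between decisions. The state follows an unknown, action-dependent, uniformly elliptic diffusion on the $d$-dimensional torus. The drift, volatility and reward rate have Hölder order $p-2$, for a non-integer $p>2$. Logging may be unknown and history dependent, provided that it covers all actions and initial states. With $N$ decisions and one record every $\Delta$ units of time, the minimax width has exact order

$$\Big(\frac{\Delta^2\log N}{N}\Big)^{\frac{p}{2p+d}}+\begin{cases}N^{-1/2},&d\le 3,\\ N^{-1/2}\log N,&d=4,\\ (\log N/N)^{p/(2p+d-4)},&d\ge5.\end{cases}$$

This holds for every stationary target policy and for the optimal value function. Frequent monitoring thus removes four dimensions from the best rate attainable with decision-time data. For a fixed policy, a Gaussian coupling also yields data-driven SCRs with asymptotically exact coverage. If $d\le3$ and $\Delta\le N^{-\kappa}$ with $\kappa>d/8$, their width is of order $N^{-1/2}$, even when the drift and reward rate are only bounded and measurable.

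## 1 Introduction

Off-policy evaluation (OPE) uses logged data to judge a policy that has not been deployed. When that policy will be applied to many individuals, its value is needed at all initial states at once. Luo, Fan & Wu (2025) formulated this as the construction of a simultaneous confidence region (SCR). Their sieve-based region is wider than the corresponding pointwise interval by a factor of order $\sqrt{\log N}$.

Both widths are nonparametric. For a Q-function of Hölder smoothness $p$ in dimension $d$, the minimax uniform error from $N$ transitions is $(\log N/N)^{p/(2p+d)}$ (Chen & Qi 2022). For $d=3$ and $p$ near 2, this is roughly $N^{-2/7}$.

Transitions are often not all that was recorded. In the OhioT1DM application of Luo, Fan & Wu (2025), glucose is measured every five minutes (Marling & Bunescu 2020), and the analysis aggregates these readings into three-hour periods. The readings within a period are strongly dependent and involve no new decisions, so they might seem to add little. This leads to our question:

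*How narrow can an SCR be if the records taken between decisions are retained?*

We answer it up to constants when the state moves as an elliptic diffusion. The gain is polynomial in $N$. In dimension at most three, frequent monitoring allows the whole value function to be covered at the rate for a single unknown mean.

### 1.1 Related work

Three lines of work are closest to ours.

(i) *Sieve inference for OPE.* Shi et al. (2022) construct pointwise intervals, and Luo, Fan & Wu (2025) extend them to SCRs by Gaussian approximation over convex sets. Chen & Qi (2022) show that the regression rates of Stone (1982) are minimax for Q-functions. These papers use one transition per decision.

(ii) *Reinforcement learning for diffusions.* Mou (2025) bounds the error of least-squares temporal-difference learning in a first-order Sobolev norm. He shows that ellipticity slows the growth of the martingale error with the sieve dimension. Mou (2026) gives off-policy oracle inequalities for controlled diffusions. These results concern integrated errors and do not provide SCRs. For finite state spaces, Cheikhi & Russo (2023) relate the advantage of temporal differences to the crossing of trajectories.

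(iii) *Statistics for diffusions and elliptic equations.* The invariant density of a continuously observed diffusion can be estimated at a rate that gains two dimensions (Dalalyan & Reiß 2007, Strauch 2018). For $d\le3$ and known volatility, Nickl & Ray (2020) prove functional limit theorems in weak norms for the drift and the invariant measure. A denominator of the form $2p+d-4$ appears in the Sobolev rates of Lu et al. (2022) for solving an elliptic equation from random samples.

To our knowledge, the published literature gives neither the minimax SCR width as a function of the monitoring frequency nor a root-$N$ SCR in this nonparametric model.

### 1.2 Contributions

All results concern the diffusion model of Section 2.

1. We find the minimax width of an SCR, including its logarithms, for every dimension, every non-integer $p>2$ and every dyadic monitoring interval. The result covers the optimal value function without a margin condition. For a fixed policy we also find the minimax pointwise length, which identifies the exact cost of simultaneity.
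2. We attain these rates with a multiscale sieve Q-learning algorithm. It estimates neither the diffusion coefficients nor the behavior policy, and it permits nonstationary, adaptive logging.
3. We couple the estimator with a Gaussian field and obtain SCRs with asymptotically exact coverage. This applies to any fixed policy, and to the optimal Q-function under a margin condition. The widths are within a factor $\log^{3/2}N$ of the minimax order. For $d\le3$ with frequent monitoring, they are of order $N^{-1/2}$.

Section 2 sets out the model. Section 3 contains the estimator, the theorems and the SCR algorithm. Section 4 compares the regimes, and Section 5 discusses limitations. Proofs are in the supplementary materials.

## 2 Preliminaries

The state space is the torus $\mathcal S=\mathbb R^d/\mathbb Z^d$, the action space is $\mathcal A=\{0,\dots,m-1\}$, and the discount factor $\gamma\in(0,1)$ is fixed. An action $a$ chosen in state $s$ is held for a *period* of unit length. During that period, the state $X_u$ and the accumulated reward $Y_u$ satisfy

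$$dX_u=b_a(X_u)\,du+\sigma_a(X_u)\,dW_u,\qquad dY_u=r_a(X_u)\,du+\varsigma_a(X_u)\,dW'_u, \tag{2.1}$$

with $X_0=s$ and $Y_0=0$. The Brownian motions are drawn afresh in each period, and $W'$ is independent of $(X,W)$. The reward is $Y_1$ and the next state is $X_1$. This defines a discrete-time Markov decision process. All four coefficients are unknown.

Write $P^a_uf(s)=\mathbb E_s f(X_u)$ and $\mathcal T^a_uf(s)=\mathbb E_s\{Y_u+f(X_u)\}$. Then $\mathcal T^a_{u+v}=\mathcal T^a_u\mathcal T^a_v$. For a measurable stationary policy $\pi$, put $\mathcal M_\pi g(s)=\sum_a\pi(a|s)g(s,a)$, and put $\mathcal M_*g(s)=\max_ag(s,a)$. The Bellman equation

$$Q(\cdot,a)=\mathcal T_1^a(\gamma V),\qquad V=\mathcal MQ \tag{2.2}$$

defines $(Q^\pi,V^\pi)$ when $\mathcal M=\mathcal M_\pi$, and $(Q^*,V^*)$ when $\mathcal M=\mathcal M_*$.

The data consist of $N$ periods, arranged in any number of successive trajectories of fixed lengths. In each period we observe the action and $(X_u,Y_u)$ at $u=0,\Delta,2\Delta,\dots,1$. Here $\Delta\in\{1,1/2,1/4,\dots\}$ may depend on $N$. The case $\Delta=1$ is the usual offline dataset.

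Fix $\Lambda\ge\max(m,2)$. We make the following assumptions.

**(A1)** Each $\sigma_a(x)$ is symmetric with eigenvalues in $[1/\Lambda,\Lambda]$. Each $\varsigma_a$ is measurable with values in the same interval.

**(A2)** For a non-integer $p>2$, the entries of $b_a,\sigma_a,r_a$ have $C^{p-2}$ norm at most $\Lambda$.

**(A3)** Given the past, the initial state of each trajectory has density at least $1/\Lambda$. Given the past and the current state, each action is chosen with probability at least $1/\Lambda$.

Some results also hold with the following weaker alternative to (A2).

**(A2′)** The functions $b_a,r_a$ are measurable and bounded by $\Lambda$. For some $p_0\in(0,1)$, the entries of $\sigma_a$ have $C^{p_0}$ norm at most $\Lambda$. In this case $p$ denotes a number chosen in $(3/2,2)$.

**Remark 2.1.** Under either assumption $Q(\cdot,a)\in C^p$, by Lemma A.1. Thus $p$ is the usual smoothness index of the sieve literature. The target policy, and hence $V^\pi$, may be discontinuous. Assumption (A3) does not require the behavior policy to be known, Markov or convergent.

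We write $\|\cdot\|$ for the supremum norm. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed model, tuning and confidence-level parameters. They never depend on $N$, $\Delta$, $\pi$ or the logging rule. All statements are for $N$ larger than such a constant.

## 3 Simultaneous inference for OPE with monitoring

An SCR $[\underline V,\overline V]$ is *honest* if

$$\mathrm P\{\underline V(s)\le V(s)\le\overline V(s)\ \text{for all } s\in\mathcal S\}\ge1-\alpha$$

for every model and logging rule satisfying (A1)–(A3). Let $\mathcal W_N$ be the infimum, over honest SCRs, of the worst-case value of $\mathbb E\|\overline V-\underline V\|$. Let $\mathcal W_N(s)$ be the analogous quantity for an interval that need only cover $V(s)$ at one given state.

### 3.1 Multiscale sieve Q-learning

Put $\bar d=\max(d,3)$ and fix a small $\eta>0$. A dyadic bandwidth $h$ is *admissible* if $N^{3\eta-1/\bar d}\le h\le N^{-3\eta}$. Given such an $h$, set

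$$\tau=\max(\Delta,h^2),\qquad \omega=N^{-1/2}(1+\tau h^{-d/2}). \tag{3.1}$$

We also use two finer dyadic scales, $h_0\asymp N^{\eta-1/\bar d}$ and $h_1\asymp N^{2\eta-1/\bar d}$. Dyadic cubes of side $h_0$ are called *bins*. Let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree less than $p$ on each dyadic cube of side $h$.

The estimator has three layers.

**Regression step.** This step estimates $\mathcal T^a_tv$, for a dyadic $t\in[\tau,1]$, from a block of $n$ consecutive periods. Cut each period into *segments* of length $t$. A segment supplies its initial state $X$, its reward increment $Y$ and its final state $X'$.

Divide the block into $L=\lceil p/\eta\rceil$ consecutive stages of $\lfloor n/L\rfloor$ periods. In each stage and each bin, retain the first

$$q=\lfloor c_0nh_0^d/t\rfloor$$

segments that use action $a$ and start in that bin. Here $c_0$ is a small constant determined by the bounds in the assumptions. If any quota is unfilled, return zero.

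Let $H_l$ map a quantity attached to segments to the histogram of its bin averages in stage $l$. Starting from $\hat g=0$, update

$$\hat g\leftarrow\hat g+\Pi_{h_1}H_l\{Y+v(X')-\hat g(X)\},\qquad l=L,L-1,\dots,1. \tag{3.2}$$

The stages are processed in reverse chronological order. As a result, the final weight on an observation depends only on its initial state and on earlier data.

**Bellman backup.** Put $K=1+\log_2(1/\tau)$. Let $t_k=2^{-k}$ for $k<K$ and $t_K=\tau$. These lengths sum to one, so

$$\mathcal T_1^a=\mathcal T^a_{t_K}\cdots\mathcal T^a_{t_1}.$$

A *pass* with input $f$ starts at $\hat v_0=f$. At level $k=1,\dots,K$, it uses the next block of data to compute the regression estimate $\hat v_k$ of $\mathcal T^a_{t_k}\hat v_{k-1}$. It returns $\Pi_h\hat v_K$. Given $n$ periods, we define the backup $\hat{\mathcal T}^af$ in one of two ways.

- The *plain* backup makes one pass, with $n_k=\lfloor n/\{4\min(k,K+1-k)^2\}\rfloor$ periods at level $k$.
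- The *staggered* backup forms $2K$ blocks of $\lfloor n/(2K)\rfloor$ periods and averages $K$ passes. Pass $i$ runs level $k$ on block $i+k-1$.

**Value iteration.** Let $J$ be the least integer with $\gamma^{J-1}\le1/N$. Given $N'\asymp N$ periods, divide them chronologically into rounds $j=J,\dots,1$, where round $j$ has $\lfloor N'/(2j^2)\rfloor$ periods. Set $\hat Q_{J+1}=0$ and

$$\hat Q_j(\cdot,a)=\hat{\mathcal T}_j^a(\gamma\mathcal M\hat Q_{j+1}),$$

where the backup uses round $j$. The output is $\hat Q=\hat Q_1$ and $\hat V=\mathcal M\hat Q$.

**Remark 3.1.** The role of dimension four can be seen from a variance count. At time scale $t$ there are about $N/t$ segments, each with noise variance of order $t$. Later levels average the resulting error over a region of volume $t^{d/2}$. Scale $t$ therefore contributes variance $t^{2-d/2}/N$, which is summable over dyadic $t$ exactly when $d\le3$. The same threshold decides whether two independent Brownian paths meet (Dvoretzky, Erdős & Kakutani 1950).

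Several ingredients have precedents. Dyadic levels recall multilevel Monte Carlo (Giles 2008), and (3.2) is a defect correction (Stetter 1978). Quotas are a form of fixed-information sampling (Lai & Siegmund 1983). Predictable weights with a recursively reduced bias appear in Deshpande et al. (2018).

### 3.2 The minimax width

For $\lambda>0$, define

$$\epsilon_N(\lambda)=\Big(\frac{\lambda\Delta^2}{N}\Big)^{\frac p{2p+d}}+\begin{cases}N^{-1/2},&d\le3,\\(\lambda\log N/N)^{1/2},&d=4,\\(\lambda/N)^{p/(2p+d-4)},&d\ge5,\end{cases}$$

and

$$h_N(\lambda)=\max\Big\{\Big(\frac{\lambda\Delta^2}{N}\Big)^{\frac1{2p+d}},\ \Big(\frac{\lambda}{N}\Big)^{\frac1{2p+\bar d-4}}\Big\}.$$

For $p>2$ and small $\eta$, a dyadic $h\asymp h_N(\lambda)$ is admissible whenever $\log^{-2}N\le\lambda\le\log N$.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $\alpha\in(0,1)$.*

*(a) For $V=V^\pi$ with any stationary $\pi$, and for $V=V^*$,*
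$$\mathcal W_N\asymp\epsilon_N(\log N).$$
*The upper bound is attained with $h\asymp h_N(\log N)$, using staggered backups if $d=4$ and plain backups otherwise. For this estimator,*
$$\mathrm P\{\|\hat Q-Q\|>C\sqrt z\,\epsilon_N(\log N)\}\le e^{-z},\qquad 1\le z\le\log N. \tag{3.3}$$

*(b) For $V=V^\pi$ and every $s\in\mathcal S$, we have $\mathcal W_N(s)\asymp\epsilon_N(1)$.*

**Remark 3.2.** At $\Delta=1$, the theorem gives $(\log N/N)^{p/(2p+d)}$. Knowing that the state is a diffusion therefore does not by itself improve the classical rate. The improvement comes from the records between decisions. Width of order $N^{-1/2}$ is possible if and only if

$$d\le3\quad\text{and}\quad\Delta\lesssim N^{-d/(4p)}(\log N)^{-1/2}.$$

### 3.3 Gaussian coupling and implementation

The region supplied by (3.3) uses a worst-case constant. To obtain exact coverage, split the data into a fixed number $B$ of consecutive groups of $\lfloor N/B\rfloor$ periods. Let $\hat Q^{(1)},\dots,\hat Q^{(B)}$ be their estimates, all computed with plain backups and the same tuning.

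When the target is $Q^*$, we add a margin condition. Let $\mathrm{gap}(s)$ be the difference between the two largest entries of $Q^*(s,\cdot)$. We require that, for some $p_1>0$,

$$\mathrm{Leb}\{s:\mathrm{gap}(s)\le x\}\le\Lambda x^{p_1}\qquad\text{for all }x>0. \tag{3.4}$$

**Theorem 3.2.** *Assume (A1), (A3), and either (A2) or (A2′). Let $h$ be admissible. Let $Q=Q^\pi$, or let $Q=Q^*$ under (3.4). On an enlarged probability space there are i.i.d. centered Gaussian fields $\mathbb G^{(1)},\dots,\mathbb G^{(B)}$ on $\mathcal S\times\mathcal A$ such that, with probability at least $1-C/N$,*

$$\max_{i\le B}\|\hat Q^{(i)}-Q-\mathbb G^{(i)}\|\le C(h^p+N^{-c}\omega).$$

*Their law does not depend on the logging rule. For every state $s$ and probability vector $w$, the variance of $\sum_aw_a\mathbb G^{(1)}(s,a)$ is at least $c\omega^2$.*

Orthogonal combinations of i.i.d. centered Gaussian fields are again i.i.d. Contrasts between groups can therefore calibrate the error of the group mean without any covariance estimate. The next algorithm combines group-based inference (Ibragimov & Müller 2010) with the rank principle of Monte Carlo tests (Hope 1968).

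---

**Algorithm 1** Orthogonal contrasts for an SCR

**Input:** A target $\theta\in\{V^\pi,Q^\pi,Q^*\}$, a level $\alpha$, and $B$ such that $(1-\alpha)B$ is an integer.

**Step 1:** Compute the group estimates $\hat\theta^{(1)},\dots,\hat\theta^{(B)}$ and their mean $\bar\theta$.

**Step 2:** Take an orthogonal $B\times B$ matrix $O$ whose first row has all entries $B^{-1/2}$. For $j=2,\dots,B$, compute $U_j=\|\sum_iO_{ji}\hat\theta^{(i)}\|$.

**Step 3:** Let $\hat U$ be the $(1-\alpha)B$-th smallest of $U_2,\dots,U_B$.

**Output:** The SCR $\bar\theta\pm\hat U/\sqrt B$.

---

**Theorem 3.3.** *Under the conditions of Theorem 3.2,*

$$\Big|\mathrm P\{\|\bar\theta-\theta\|\le\hat U/\sqrt B\}-(1-\alpha)\Big|\le C\Big(\frac{h^p\sqrt{\log N}}{\omega}+N^{-c}\Big). \tag{3.5}$$

*In particular, the following hold uniformly over the models and logging rules considered.*

*(a) Under (A2), take $h\asymp h_N(\log^{-2}N)$. For every $d$ and $\Delta$, the coverage error is $O(\log^{-1/2}N)$ and the width is $O_{\mathrm P}\{\epsilon_N(\log N)\log^{3/2}N\}$.*

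*(b) Let $d\le3$ and $\Delta\le N^{-\kappa}$, with $\kappa>d/(4p)$. Take $h\asymp N^{-\vartheta}$, where $1/(2p)<\vartheta<\min(1/3,2\kappa/d)$. Then the coverage error is $O(N^{-c})$ and the width is $O_{\mathrm P}(N^{-1/2})$. Under (A2′), this applies to every $\kappa>d/8$ by choosing $p$ close enough to 2.*

**Remark 3.3.** Part (b) allows discontinuous reward rates, such as the indicator that the state lies in a target range. The same SCR has optimal width on every smoother class, in contrast with the usual obstruction to adaptive confidence statements (Low 1997). The exponent $d/8$ cannot be lowered under (A2′), because the lower-bound models for Theorem 3.1 satisfy (A2′) for every $p>2$.

## 4 Comparison of the regimes

Table 1 specializes Theorem 3.1 to a fixed policy. The condition $\Delta\le N^{-1/2}$ makes the term involving $\Delta$ negligible in every dimension.

Table 1: Minimax SCR width and its ratio to the minimax pointwise length.

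| Data | Dimension | SCR width | Ratio |
|---|---|---|---|
| $\Delta=1$ | any $d$ | $(\log N/N)^{p/(2p+d)}$ | $(\log N)^{p/(2p+d)}$ |
| $\Delta\le N^{-1/2}$ | $d\le3$ | $N^{-1/2}$ | $1$ |
| $\Delta\le N^{-1/2}$ | $d=4$ | $N^{-1/2}\log N$ | $(\log N)^{1/2}$ |
| $\Delta\le N^{-1/2}$ | $d\ge5$ | $(\log N/N)^{p/(2p+d-4)}$ | $(\log N)^{p/(2p+d-4)}$ |

Among these regimes, the familiar factor $\sqrt{\log N}$ is the minimax cost of simultaneity only in dimension four with frequent monitoring.

For an example, take $d=3$ and $p=5/2$. Decision-time data give width $(\log N/N)^{5/16}$. About $N^{3/10}\sqrt{\log N}$ records per period reduce it to $N^{-1/2}$, and further records cannot improve the order.

## 5 Conclusion and future work

For elliptic diffusions, monitoring between decisions changes the rate of simultaneous off-policy inference. We have determined that rate across dimensions and monitoring frequencies, and constructed SCRs with asymptotically exact coverage.

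The results require a periodic state space, exact state measurements, and actions held for a whole period. We do not claim that the OhioT1DM data satisfy these conditions. The estimator splits the sample repeatedly, so its constants may be large, and we report no experiments. Efficient constants, measurement error and degenerate diffusions are left for future work.

---

# Supplementary materials

Section A analyzes the estimator. Section B proves Theorem 3.1, and Section C proves Theorems 3.2 and 3.3.

We write $x\lessapprox y$ if $x\le Cy\log^CN$. Inner products and the norms $\|\cdot\|_j$ refer to Lebesgue measure on $\mathcal S$. A fixed action is omitted from the notation.

## A Analysis of the estimator

Throughout this section, assume (A1), (A3), and either (A2) or (A2′). Let $h$ be admissible and put $\bar\epsilon=h^p+\omega$. Then

$$\bar\epsilon\lesssim N^{-\eta}\sqrt\tau,\qquad t^{1-d/4}N^{-1/2}\le\omega\quad(\tau\le t\le1). \tag{S.1}$$

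The first bound holds because $h\le\sqrt\tau$ and each of $h^{p-1}$, $N^{-1/2}/h$ and $(Nh^d)^{-1/2}$ is at most $N^{-\eta}$. The second uses $\tau^{1-d/4}\le\tau h^{-d/2}$. Since $J,K\lesssim\log N$, every block has at least $N/\log^5N$ periods.

### A.1 Preliminary lemmas

**Lemma A.1.** *Let $0<u\le1$ and let $f$ be bounded and measurable.*

*(i) The density of $P_u$ is at most $Cu^{-d/2}$. It is at least $c$ when $u\ge1/2$.*

*(ii) $\|\nabla P_uf\|\le Cu^{-1/2}\|f\|$ and $\|P_uf\|_{C^p}\le Cu^{-p/2}\|f\|$.*

*(iii) $\|\mathcal T_uf\|_{C^p}\le C(1+\|f\|)$ when $u\ge1/4$.*

*Proof.* For bounded measurable drift and Hölder, uniformly elliptic volatility, Theorem 1.2 of Menozzi, Pesce & Zhang (2021) bounds the transition density above and below by multiples of Gaussian kernels with variance of order $u$. It also bounds the gradient in the starting point by $Cu^{-1/2}$ times such a kernel. Periodizing gives (i) and the gradient bound in (ii).

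Assume (A2). The function $P_uf$ is a bounded solution of the backward Kolmogorov equation. The interior Schauder estimate (Krylov 1996, Sections 8.11–8.12) bounds the spatial $C^p$ norm of a solution in the interior of a unit cylinder by $C$ times its supremum on the cylinder. Rescaling a cylinder of radius $\sqrt u$ proves the rest of (ii). The Schauder estimate for the Cauchy problem (Ladyzhenskaya et al. 1968, Theorem IV.5.1) gives

$$\Big\|\int_0^uP_vr\,dv\Big\|_{C^p}\le C\|r\|_{C^{p-2}}.$$

Since $\mathcal T_uf=\int_0^uP_vr\,dv+P_uf$, part (iii) follows.

Under (A2′), the same interior estimate proves (ii) for the driftless semigroup $P^0$. Duhamel's formula reads

$$P_uf=P^0_uf+\int_0^uP^0_{u-v}(b\cdot\nabla P_vf)\,dv.$$

As $p<2$, we have $\int_0^u(u-v)^{-p/2}v^{-1/2}dv\lesssim u^{-p/2}$. This proves (ii) for $P$. Integrating (ii) over time proves (iii). ∎

A random function $\xi$ in the range of $\Pi_{h_1}$ is said to have *scale* $\nu$ if

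$$\mathbb E\exp\langle\phi,\xi\rangle\le\exp(\nu^2\|\phi\|_2^2/2)\qquad\text{for all }\phi\in L^2.$$

By Hölder's inequality, a sum of such functions has scale at most the sum of their scales.

**Lemma A.2.** *Let $\xi$ have scale $\nu$. For $z\ge1$, $u\in(0,1]$ and $h'\in\{h,h_1\}$, each of the following holds with probability at least $1-e^{-z}$:*

$$\|P_u\xi\|\le C\nu u^{-d/4}\sqrt{z+\log(1/u)},\qquad \|\Pi_{h'}\xi\|\le C\nu h'^{-d/2}\sqrt{z+\log N}.$$

*Proof.* Put $j=2\{z+\log(1/u)\}$. Jensen's inequality and Lemma A.1(i) give

$$\|P_u\xi\|\le(Cu^{-d/2})^{1/j}\|P_{u/2}\xi\|_j\le C\|P_{u/2}\xi\|_j.$$

The density of $P_{u/2}$ has $L^2$ norm at most $Cu^{-d/4}$. Hence each $P_{u/2}\xi(x)$ is sub-Gaussian with parameter $C\nu u^{-d/4}$, and $\mathbb E\|P_{u/2}\xi\|_j^j\le(C\nu u^{-d/4}\sqrt j)^j$. Markov's inequality gives the first bound. The second is a union bound over the $O(h'^{-d})$ coefficients of $\Pi_{h'}\xi$ in a cubewise orthonormal basis. ∎

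We next analyze a regression step whose bounded input $v$ is known at the start of the block. Probabilities and scales are conditional on the past at that time.

So that all fields are defined, complete any unfilled quota with fictitious segments at the bin center, carrying zero noise. For a function $g$, write $H_lg$ for the histogram of $g(X)$. Put $D_0=I$ and

$$D_l=(I-\Pi_{h_1}H_1)\cdots(I-\Pi_{h_1}H_l).$$

**Lemma A.3.** *(i) If $c_0$ is small enough, all quotas are filled with probability at least $1-N^{-5}$.*

*(ii) On that event, with $g=\mathcal T_tv$ and $\varepsilon=Y+v(X')-g(X)$,*

$$\hat g-g=-D_Lg+\sum_{l=1}^LD_{l-1}\Pi_{h_1}H_l\varepsilon,\qquad \|D_Lg\|\le Ch_1^p\|g\|_{C^p}.$$

*(iii) Suppose that a function $\varepsilon$ of a segment is centered and sub-Gaussian with parameter $\varrho$, given the past at the start of the segment. Then $D_{l-1}\Pi_{h_1}H_l\varepsilon$ has scale $C\varrho N^{-\eta(l-1)}\sqrt{t/n}$.*

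*Proof.* (i) Fix a bin $E$. Let $\chi_i\in[0,1]$ be $t$ times the number of segments in period $i$ that use action $a$ and start in $E$. We claim that its mean, given the first $i-2$ periods, is at least $ch_0^d$.

If $t\le1/2$, half of the segments start at a time $u\ge1/2$ within the period, so Lemma A.1(i) and (A3) give the claim. If $t=1$, the initial state of period $i$ has conditional density at least $c$. This follows from (A3) when it begins a trajectory, and from Lemma A.1(i) otherwise. The bound on action probabilities then gives the claim.

Use $e^{-x}\le1-x/2$ on $[0,1]$, and condition successively along every second period of a stage. This shows that $\sum_i\chi_i\ge c_0nh_0^d$, except with probability $\exp(-cnh_0^d)$. Since $nh_0^d\ge N^{2\eta}$, a union bound over bins and stages proves (i).

(ii) Update $l$ replaces $\hat g-g$ by $(I-\Pi_{h_1}H_l)(\hat g-g)+\Pi_{h_1}H_l\varepsilon$. Composing the updates gives the identity.

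These operators act separately on each cube of side $h_1$. For a polynomial $f$ of degree less than $p$ on such a cube, $\|f-H_lf\|\le C(h_0/h_1)\|f\|$. Norms on these polynomials are equivalent after rescaling. Hence $I-\Pi_{h_1}H_l$ has norm at most $CN^{-\eta}$ on the range of $\Pi_{h_1}$, in both the supremum norm and $L^2$. On all bounded functions, its supremum operator norm is at most $C$. Splitting $g$ into $\Pi_{h_1}g$ and a remainder gives

$$\|D_Lg\|\le C(N^{-\eta L}+h_1^p)\|g\|_{C^p}\le Ch_1^p\|g\|_{C^p}.$$

(iii) Put $\tilde\phi=(D_{l-1}\Pi_{h_1})^*\phi$. It is known before stage $l$, and $\|\tilde\phi\|_2\le CN^{-\eta(l-1)}\|\phi\|_2$. We have

$$\langle\phi,D_{l-1}\Pi_{h_1}H_l\varepsilon\rangle=\sum_iw_i\varepsilon_i,\qquad w_i=q^{-1}\int_{E_i}\tilde\phi, \tag{S.2}$$

where the sum is over retained segments and $E_i$ is the bin of segment $i$. Both retention and $w_i$ are known when the segment starts. Each bin contributes at most $q$ segments, so

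$$\sum_iw_i^2\le h_0^d\|\tilde\phi\|_2^2/q\le C(t/n)\|\tilde\phi\|_2^2.$$

The exponential supermartingale for $\sum_iw_i\varepsilon_i$ proves the claim. ∎

### A.2 One Bellman backup

Let the input $f$ be known before the backup starts, and condition on the past at that time. Put

$$F=1+\|f\|,\qquad v_0=f,\qquad v_k=\mathcal T_{t_k}v_{k-1},\qquad u_k=1-t_1-\dots-t_k.$$

Thus $u_k=t_k$ for $k<K$, and $u_K=0$. At level $k$, define

$$\varepsilon^\circ=Y+v_{k-1}(X')-v_k(X),\qquad\zeta_k=\Pi_{h_1}H_1\varepsilon^\circ.$$

The *leading term* of a pass is

$$\Gamma=\Pi_h\sum_{k=1}^KP_{u_k}\zeta_k.$$

For a staggered backup, $\Gamma$ denotes the average of the leading terms of its passes.

**Lemma A.4.** *With probability at least $1-N^{-2}$,*

$$\|\hat{\mathcal T}f-\mathcal T_1f-\Gamma\|\le CF(h^p+N^{-\eta/4}\omega).$$

*Proof.* It suffices to treat one pass with failure probability $N^{-3}$. Divide $f$ and the rewards by $F$. This is harmless, because the lower bound on $\varsigma$ is not used here.

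By Lemma A.1, $\|v_k\|_{C^p}\le C$ for $k\ge1$. The noise $\varepsilon^\circ$ is sub-Gaussian with parameter $C\sqrt{t_k}$. For $k=1$, this holds because $f$ is bounded and $t_1\ge1/2$. For $k\ge2$, it holds because $v_{k-1}$ is Lipschitz and the coefficients in (2.1) are bounded. Lemma A.3 therefore gives $\zeta_k$ the scale

$$\nu_k=Ct_k/\sqrt{n_k}\lessapprox t_k/\sqrt N,$$

where $n_k$ is the size of its block.

Put $e_k=\hat v_k-v_k$, so $e_0=0$. The actual noise at level $k$ is $\varepsilon^\circ+\varepsilon'$, where $\varepsilon'=e_{k-1}(X')-P_{t_k}e_{k-1}(X)$. When the quotas are filled, Lemma A.3 gives

$$e_k=P_{t_k}e_{k-1}+\beta_k+\zeta_k+\zeta'_k. \tag{S.3}$$

Here $\beta_k=-D_L(v_k+P_{t_k}e_{k-1})$. The term $\zeta_k'$ collects all terms in $\varepsilon'$ and the terms in $\varepsilon^\circ$ with $l\ge2$.

We prove by induction that

$$\|e_k\|\le N^{-\eta/2}\sqrt{t_k},\qquad\|\beta_k\|\le N^{-\eta/2}\bar\epsilon. \tag{S.4}$$

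Suppose that this holds at the earlier levels. Then $\zeta'_k$ has conditional scale $CN^{-\eta/2}\nu_k$. Apply Lemma A.2 with $z=4\log N$, and use (S.1). Outside an event of probability $CN^{-4}$,

$$\|P_{t_k/4}\zeta_k\|\lessapprox\omega,\qquad\|\zeta_k\|\lessapprox t_k(Nh_1^d)^{-1/2}\lesssim N^{-\eta}\sqrt{t_k}. \tag{S.5}$$

If $k=K$, we also obtain $\|\Pi_h\zeta_K\|\lessapprox\omega$. The same bounds hold for $\zeta'_k$ with an additional factor $N^{-\eta/2}$.

Expand $P_{t_k/2}e_{k-1}$ using (S.3). Since $t_{i+1}\ge t_i/2$, each term from a level $i<k$ has been smoothed for a time of at least $t_i/4$. The earlier instances of (S.4) and (S.5) thus give $\|P_{t_k/2}e_{k-1}\|\lessapprox\bar\epsilon$. By Lemmas A.1(ii) and A.3(ii), and because $t_k\ge h^2$,

$$\|\beta_k\|\lesssim h_1^p\{1+t_k^{-p/2}\|P_{t_k/2}e_{k-1}\|\}\lessapprox(h_1/h)^p\bar\epsilon\lesssim N^{-\eta}\bar\epsilon.$$

Now (S.1), (S.3) and (S.5) give $\|e_k\|\lessapprox N^{-\eta}\sqrt{t_k}$. The hidden constants and logarithmic powers do not depend on $k$, so (S.4) follows for large $N$.

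Finally,

$$e_K=\sum_kP_{u_k}(\beta_k+\zeta_k+\zeta'_k).$$

Apply $\Pi_h$, which is bounded in the supremum norm. The terms in $\beta_k$ and $\zeta_k'$ contribute $\lessapprox N^{-\eta/2}\bar\epsilon$. Since $v_K=\mathcal T_1f$ and $\|\Pi_hv_K-v_K\|\le Ch^p$, the lemma follows. ∎

From now on, staggered backups are used only when $d=4$. Define

$$\ell_N=\begin{cases}1,&d\ne4,\\ \log N,&d=4\text{, staggered backup},\\ \log^{5/2}N,&d=4\text{, plain backup}.\end{cases}$$

**Lemma A.5.** *For a backup on $n$ periods and $z\ge1$, with probability at least $1-e^{-z}$,*

$$\|\Gamma\|\le CF\sqrt{z/n}\,\big(\ell_N+\tau h^{-d/2}\sqrt{\log N}\big).$$

*Except for the plain backup with $d=4$, we also have, for every $s$,*

$$\mathbb E|\Gamma(s)|\le CFn^{-1/2}\big(\sqrt{\ell_N}+\tau h^{-d/2}\big).$$

*Proof.* Normalize by $F$ as before.

*Plain backups.* Apply Lemma A.2 at level $k$ with $z+k$ in place of $z$. Level $K$ contributes at most $C\tau h^{-d/2}\sqrt{z\log N/n}$. The other levels contribute at most

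$$Cn^{-1/2}\sum_{k<K}\min(k,K+1-k)\,2^{-k(1-d/4)}\sqrt{z+k}.$$

The sum is $O(\sqrt z)$ for $d\le3$ and $O(\sqrt z\log^{5/2}N)$ for $d=4$. For $d\ge5$, it is $O(\tau^{1-d/4}\sqrt{z\log N})$. This proves the first bound.

For the second, write $\Pi_hg(s)=\langle\psi,g\rangle$, where $\|\psi\|_1\le C$ and $\|\psi\|_2\le Ch^{-d/2}$. Lemma A.1(i) gives $\|P_{t_k}^*\psi\|_2\le Ct_k^{-d/4}$. Adding the standard deviations of the levels gives the same expressions without the factors $\sqrt{z+k}$ and $\sqrt{z\log N}$.

*Staggered backups, $d=4$.* Let $\bar\zeta_k$ be the average of $\zeta_k$ over the passes. At a fixed level, the passes use disjoint blocks, so $\bar\zeta_k$ has scale $Ct_k/\sqrt n$. Levels $1$ and $K$ are therefore bounded as above.

For the remaining levels, fix $\psi$ with $\|\psi\|_1\le1$. The function $\tilde\phi_k=\Pi_{h_1}P^*_{t_k}\psi$ satisfies $\|\tilde\phi_k\|_1\le C$ and $\|\tilde\phi_k\|\le Ct_k^{-2}$. As in (S.2), $\langle\psi,P_{t_k}\bar\zeta_k\rangle$ is a weighted sum of the noises $\varepsilon^\circ$, with weights $(Kq)^{-1}\int_{E_i}\tilde\phi_k$.

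Place all periods on one time axis. Let $w_k(u)$ be the weight of the level-$k$ segment in progress at time $u$, or zero if there is no such retained segment. This process is predictable. Since $Kqh_0^{-4}\asymp n/t_k$,

$$\sup_u|w_k(u)|\le\frac{C}{nt_k},\qquad\int|w_k(u)|\,du\le Ct_k.$$

For $k\ge2$, Itô's formula along a segment gives

$$\varepsilon^\circ=\int_0^{t_k}\varsigma(X_u)\,dW'_u+\int_0^{t_k}\nabla(\mathcal T_{t_k-u}v_{k-1})(X_u)^\top\sigma(X_u)\,dW_u.$$

The integrands are bounded, by Lemma A.1(iii). Thus $\sum_{1<k<K}\langle\psi,P_{t_k}\bar\zeta_k\rangle$ is the terminal value of a continuous martingale with quadratic variation at most

$$C\int\Big(\sum_k|w_k(u)|\Big)^2du\le C\sum_{k\le k'}\frac{t_{k'}}{nt_k}\le\frac{CK}{n}.$$

It is therefore sub-Gaussian with parameter $C\sqrt{K/n}$, which proves the pointwise bound. Moreover, $\|\Pi_hg\|\le C\max_\psi|\langle\psi,g\rangle|$, where the maximum is over the $O(h^{-4})$ cubewise basis functions normalized in $L^1$. A union bound gives $C\sqrt{K(z+\log N)/n}$, which proves the uniform bound. ∎

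If all rewards are replaced by zero, the same proofs give Lemmas A.4 and A.5 with $F=\|f\|$.

### A.3 Value iteration

Put

$$\epsilon=h^p+N^{-1/2}\big(\ell_N+\tau h^{-d/2}\sqrt{\log N}\big)\lessapprox\bar\epsilon.$$

Let $\Gamma_j(\cdot,a)$ be the leading term in round $j$ for action $a$, computed with the deterministic input $\gamma V$. Define the Markov operator $\mathcal Pg(s,a)=P^a_1(\mathcal M_\pi g)(s)$. When $Q=Q^*$, take $\pi$ to be greedy for $Q^*$.

**Proposition A.6.** *(i) For $Q=Q^\pi$ or $Q^*$, and $1\le z\le\log N$, we have $\|\hat Q-Q\|\le C\sqrt z\,\epsilon$ with probability at least $1-e^{-z}$.*

*(ii) For $Q=Q^\pi$, or for $Q^*$ under (3.4), with probability at least $1-C/N$,*

$$\Big\|\hat Q-Q-\sum_{j=1}^J(\gamma\mathcal P)^{j-1}\Gamma_j\Big\|\le C(h^p+N^{-c}\omega).$$

*Proof.* (i) Put $x_j=\|\hat Q_j-Q\|$. The operator $\mathcal M$ is nonexpansive. Apply Lemmas A.4 and A.5 in round $j$, for each action, with $z+j+\log m$ in place of $z$. With probability at least $1-e^{-z}$, simultaneously for all $j$,

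$$x_j\le\gamma x_{j+1}+C(1+x_{j+1})\,j\sqrt{z+j}\,\epsilon.$$

The factor $j\sqrt{z+j}\,\epsilon$ tends to zero uniformly, and $x_{J+1}=\|Q\|\le C$. Induction therefore gives $x_j\le C$ for all $j$. Iterating the recursion,

$$x_j\le C\gamma^{J+1-j}+C\epsilon\sum_{i\ge j}\gamma^{i-j}i\sqrt{z+i}. \tag{S.6}$$

Taking $j=1$ proves (i).

(ii) Write $\mathcal E_j(f)(\cdot,a)=\hat{\mathcal T}^a_jf-\mathcal T^a_1f$ and $\hat V_j=\mathcal M\hat Q_j$. For a fixed policy,

$$\hat Q-Q=\sum_{j=1}^J(\gamma\mathcal P)^{j-1}\mathcal E_j(\gamma\hat V_{j+1})-(\gamma\mathcal P)^JQ. \tag{S.7}$$

The last term is $O(1/N)$. By (S.6) with $z=\log N$, we have $x_{j+1}\lessapprox\gamma^{J-j}+\bar\epsilon$.

Given the states and actions, a backup is jointly linear in its input and the rewards. Hence $\mathcal E_j(\gamma\hat V_{j+1})-\mathcal E_j(\gamma V)$ is the error of a zero-reward backup with input $\gamma(\hat V_{j+1}-V)$. By Lemmas A.4 and A.5, its norm is $\lessapprox x_{j+1}\bar\epsilon$, outside an event of probability $CN^{-2}$. The total contribution of these differences to (S.7) is $\lessapprox\bar\epsilon(N^{-1}+\bar\epsilon)$.

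Lemma A.4 now replaces each $\mathcal E_j(\gamma V)$ by $\Gamma_j$. Since $\bar\epsilon\lesssim N^{-\eta}$ and $N^{-1}\le N^{-1/2}\omega$, all remainders are of the required order.

For $Q^*$, note that

$$0\le\mathcal M_*\hat Q_{j+1}-\mathcal M_\pi\hat Q_{j+1}\le2x_{j+1}\mathbb I\{\mathrm{gap}\le2x_{j+1}\}.$$

The density of $P_1^a$ is bounded. By (3.4), identity (S.7) therefore acquires an additional term of norm at most

$$C\sum_j\gamma^jx_{j+1}^{1+p_1}\lessapprox N^{-1}+\bar\epsilon^{1+p_1}.$$

This is also of the required order. ∎

## B Proof of Theorem 3.1

### B.1 Upper bounds

For $h\asymp h_N(\lambda)$, we have $h^{2p+d}\gtrsim\lambda\Delta^2/N$ and $h^{2p+\bar d-4}\gtrsim\lambda/N$. At least one of these is an equality up to constants. For $\log^{-2}N\le\lambda\le\log N$, it follows that

$$\tau h^{-d/2}\sqrt{\lambda/N}\lesssim h^p\lesssim\sqrt\lambda\,\omega,\qquad h^p\lesssim\epsilon_N(\lambda). \tag{S.8}$$

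With $\lambda=\log N$, this gives $\epsilon\lesssim\epsilon_N(\log N)$. Proposition A.6(i) then proves (3.3). Hence $\hat V\pm C\epsilon_N(\log N)$ is an honest SCR.

For the pointwise bound, take $\lambda=1$. Lemma A.5 and (S.8) give $\mathbb E|\Gamma_j(s,a)|\le Cj\epsilon_N(1)$ for all $(s,a)$. Since $\mathcal P$ is Markov, the sum in Proposition A.6(ii) has expected absolute value at most $C\epsilon_N(1)$ at every point. Its remainder is also $O\{\epsilon_N(1)\}$. By Markov's inequality, $\hat V(s)\pm C\epsilon_N(1)$ is honest for a sufficiently large $C$.

### B.2 Lower bounds

We use Theorem 2.5 of Tsybakov (2009). Suppose that $M+1$ hypotheses, with $M\ge2$, are pairwise $2x$-separated in a semidistance. Suppose also that $\mathrm{KL}(\mathrm P_i,\mathrm P_0)\le\kappa_0\log M$ for all $i$, where $0<\kappa_0<1/8$. Then every estimator has error at least $x$, under some hypothesis, with probability at least

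$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\kappa_0-\sqrt{2\kappa_0/\log M}\Big).$$

For large $M$ and small $\kappa_0$, this exceeds $(1+\alpha)/2$. Apply the result to the midpoint of an honest region. Under some hypothesis, the width is then at least $2x$ with probability at least $(1-\alpha)/2$. It remains to construct hypotheses for each term in $\epsilon_N$.

**The submodel.** For all actions take $b=0$, $\sigma=I$, $\varsigma=1$ and a common reward rate $r$. Draw initial states and actions uniformly. The state is then a stationary Brownian motion, and all policies have the same value function $V_r$. Hypothesis zero is $r=0$. Revealing the whole paths can only increase the divergence, so

$$\mathrm{KL}(\mathrm P_r,\mathrm P_0)\le N\|r\|_2^2/2. \tag{S.9}$$

Write $\nabla^2$ for the Laplacian. If $r=-\frac12\nabla^2\phi$ for a smooth $\phi$, then $\int_0^1P_ur\,du=\phi-P_1\phi$. By (2.2),

$$V_r=\phi-(1-\gamma)(I-\gamma P_1)^{-1}P_1\phi,\qquad\text{so}\qquad\|V_r-\phi\|\le C\|\phi\|_1. \tag{S.10}$$

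Below, $c_1>0$ is a sufficiently small constant.

**The term $N^{-1/2}$.** Take the constant rates $r_i=ic_1N^{-1/2}$, for $0\le i\le M$, with $M$ a large constant. By (S.9), both minimax widths are at least $cN^{-1/2}$.

**The terms with nonparametric exponents.** Fix a nonzero smooth function $\varphi$ supported in the unit ball. For a small $h$, put

$$\Phi(x)=c_1h^{p+1}\varphi\{(x-x_0)/h\},\qquad\phi=\partial_1\Phi,\qquad r=-\tfrac12\nabla^2\phi.$$

Then $\|r\|_{C^{p-2}}\le1$, $\|\phi\|\asymp c_1h^p$ and $\|\phi\|_1\lesssim c_1h^{p+d}$. We claim that

$$\mathrm{KL}(\mathrm P_r,\mathrm P_0)\le\frac{Cc_1^2Nh^{2p+d}}{\max(\Delta,h^2)^2}. \tag{S.11}$$

For $h^2\ge\Delta$, this follows from (S.9).

Suppose that $h^2<\Delta$. In addition to the data, reveal the sampled increments of the state lifted to $\mathbb R^d$. Given these increments and the initial states, the paths between records are independent Euclidean Brownian bridges. A reward increment is the sum of $\mathcal I=\int_0^\Delta r(X_u)du$ and an independent $\mathcal N(0,\Delta)$ variable.

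Let $\mu_1,\mu_2$ be the first two moments of $\mathcal I$ given the bridge endpoints, and let $\mathcal I'$ be a conditionally independent copy. Since $|\mathcal I\mathcal I'|/\Delta\le1$, the conditional chi-square divergence of the reward increment from $\mathcal N(0,\Delta)$ is

$$\mathbb E(e^{\mathcal I\mathcal I'/\Delta}\mid\text{endpoints})-1\le\mu_1^2/\Delta+\mu_2^2/\Delta^2.$$

Summing over the $N/\Delta$ increments gives

$$\mathrm{KL}(\mathrm P_r,\mathrm P_0)\le N\Delta^{-2}\,\mathbb E\mu_1^2+N\Delta^{-3}\,\mathbb E\mathcal I^4. \tag{S.12}$$

At time $u$, the bridge has variance $u(1-u/\Delta)\ge\frac12\min(u,\Delta-u)$ in each coordinate. Its conditional center is uniformly distributed on the torus. By Minkowski's inequality,

$$(\mathbb E\mu_1^2)^{1/2}\le\int_0^\Delta\|P_{u(1-u/\Delta)}r\|_2\,du\le4\int_0^\infty\|P_ur\|_2\,du.$$

Since $r$ is a sum of third derivatives of $\Phi$, Parseval's identity gives

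$$\|P_ur\|_2\le\min\{\|r\|_2,\ Cu^{-3/2}\|\Phi\|_2\}.$$

Splitting the integral at $u=h^2$ yields $\mathbb E\mu_1^2\le Cc_1^2h^{2p+d}$.

Next, Itô's formula gives $\mathcal I=\phi(X_0)-\phi(X_\Delta)+\int_0^\Delta\nabla\phi(X_u)^\top dW_u$. By stationarity and the Burkholder–Davis–Gundy inequality,

$$\mathbb E\mathcal I^4\lesssim\|\phi\|_4^4+\Delta^2\|\nabla\phi\|_4^4\lesssim c_1^4(h^{4p+d}+\Delta^2h^{4p+d-4})\lesssim c_1^4\Delta h^{2p+d}.$$

The last step uses $h^2<\Delta\le1$ and $p>2$. Substitution in (S.12) proves (S.11).

Now take $h=(\lambda\Delta^2/N)^{1/(2p+d)}$ or, when $d\ge5$, $h=(\lambda/N)^{1/(2p+d-4)}$. In either case, (S.11) is at most $Cc_1^2\lambda$.

For SCRs, take $\lambda=\log N$ and $M\asymp h^{-d}$ translates of $\phi$ with disjoint supports. Then $\log M\gtrsim\log N$, and (S.10) gives pairwise separation of order $h^p$.

For pointwise intervals, take $\lambda=1$ and place a maximizer of $|\phi|$ at $s$. Use the multiples $i\phi$, for $0\le i\le M$, with $M$ a large constant. The separation at $s$ is again of order $h^p$.

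**The critical term, $d=4$.** Let $\varphi$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Put $j_0=\lfloor(\log_2N)/(4p)\rfloor$ and

$$\phi(x)=c_1N^{-1/2}\sum_{j=j_0}^{2j_0}\varphi\{2^j(x-x_0)\},\qquad r=-\tfrac12\nabla^2\phi.$$

Then $\|r\|_{C^{p-2}}\le Cc_1N^{-1/2}2^{2j_0p}\le1$. The Laplacians of the summands are supported on essentially disjoint annuli. In dimension four, they all have the same $L^2$ norm. Thus (S.9) is at most $Cc_1^2j_0$. On the other hand,

$$\phi(x_0)=c_1(j_0+1)N^{-1/2},\qquad\|\phi\|_1=o(N^{-1/2}).$$

There are $M\asymp2^{4j_0}$ disjoint translates, so (S.10) gives the SCR lower bound $cN^{-1/2}\log N$. For the pointwise bound, take $x_0=s$ and use the multiples $i\phi/\sqrt{j_0}$, for $0\le i\le M$, with $M$ a large constant. This gives $c\sqrt{\log N/N}$.

The largest of these lower bounds has the order of their sum. This completes the proof of Theorem 3.1. ∎

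## C Gaussian coupling and coverage

### C.1 Proof of Theorem 3.2

By Proposition A.6(ii), it suffices to couple the fields $\zeta_k$ for the deterministic input $\gamma V$. Fix a group, round, level and action. Write $t=t_k$ and $v=v_{k-1}$.

**Step 1: the variance is nearly constant on a bin.** Along a segment, $\varepsilon^\circ$ is the terminal value of the martingale

$$Z_u=Y_u+\mathcal T_{t-u}v(X_u)-\mathcal T_tv(X_0),\qquad0\le u\le t.$$

It is continuous on $[0,t)$. It is also continuous at $t$, by martingale convergence, because $X_t$ and $Y_t$ are determined by the paths before $t$.

Let $\Sigma(x)=\mathbb E_xZ_t^2$. Then $ct\le\Sigma(x)\le Ct$, where the lower bound comes from the independent reward noise. For $u\le t/2$, orthogonality of martingale increments gives

$$\Sigma(x)=\mathbb E_xZ_u^2+P_u\psi(x),\qquad \psi(y)=\mathrm{Var}_y\{Y_{t-u}+v(X_{t-u})\}\le Ct.$$

The function $\mathcal T_{t-u}v$ is Lipschitz by Lemma A.1(iii), so $\mathbb E_xZ_u^2\le Cu$. By Lemma A.1(ii), the oscillation of $\Sigma$ on a bin is at most $Cu+Cth_0/\sqrt u$. Take $u=h_0\sqrt t$. Since $h_0/\sqrt t\lesssim N^{-2\eta}$, this oscillation is at most $CtN^{-\eta}$.

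**Step 2: the quadratic variations concentrate.** For a bin $E$ with center $x_E$, let $Z_E$ be the continuous martingale that accumulates the increments of $Z$ over the retained first-stage segments starting in $E$. On $E$, the histogram $H_1\varepsilon^\circ$ equals $Z_E(\infty)/q$.

For each fixed $j\ge2$, the Burkholder–Davis–Gundy inequality bounds the conditional $L^j$ norm of $\langle Z\rangle_t$ by $C_jt$. The variables $\langle Z\rangle_t-\Sigma(X_0)$ of successive retained segments are martingale differences. Their sum therefore has $L^j$ norm at most $C_jt\sqrt q$.

Recall that $q\ge N^{\eta}$, and put $\delta=N^{-\eta/4}$. Choose $j$ large, and apply Markov's inequality, Step 1 and Lemma A.3(i). With probability at least $1-N^{-2}$,

$$|\langle Z_E\rangle_\infty-q\Sigma(x_E)|\le\delta q\Sigma(x_E) \tag{S.13}$$

simultaneously over all groups, rounds, levels, actions and bins. There are at most $N$ such combinations.

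**Step 3: time change.** With plain backups, all these martingales move on disjoint sets of times, so they are pairwise orthogonal. Knight's theorem (Revuz & Yor 1999, Theorem V.1.10) states that pairwise orthogonal continuous martingales starting at zero are, on an enlarged space, independent Brownian motions run at their quadratic variations. Thus $Z_E=\widetilde W_E(\langle Z_E\rangle)$, with independent Brownian motions $\widetilde W_E$.

Put $T_E=(1-\delta)q\Sigma(x_E)$, which is deterministic. Let $g_k$ be the histogram with value $\widetilde W_E(T_E)/q$ on $E$. These values are centered Gaussian variables, independent over all indices.

On the event (S.13),

$$Z_E(\infty)-\widetilde W_E(T_E)=\int\mathbb I\{T_E<\langle Z_E\rangle_u\le T_E+2\delta q\Sigma(x_E)\}\,dZ_E(u).$$

The integrals on the right are orthogonal martingales whose quadratic variations never exceed $C\delta qt$. Consequently, $\zeta_k-\Pi_{h_1}g_k$ agrees on that event with a field of scale $C\sqrt\delta\,t_k/\sqrt{n_k}$.

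Define

$$\mathbb G_j=\Pi_h\sum_kP_{u_k}\Pi_{h_1}g_k,\qquad\mathbb G=\sum_{j=1}^J(\gamma\mathcal P)^{j-1}\mathbb G_j,$$

where $\mathbb G_j(\cdot,a)$ uses round $j$ and action $a$. Lemma A.2 and (S.1) give $\|\Gamma_j-\mathbb G_j\|\lessapprox\sqrt\delta\,\omega$ for all rounds and groups, with probability at least $1-C/N$. Together with Proposition A.6(ii), this proves the coupling.

The fields of different groups are independent and identically distributed. Their law depends only on the model, the target and the quotas.

**Step 4: the variance lower bound.** Write $\mathbb G_1(s,a)=\sum_k\langle\phi_k,g_k\rangle$. All operators involved preserve constants, so $\int\phi_k=1$. If $\phi_k$ is supported on a union of bins of total volume $A$, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}\langle\phi_k,g_k\rangle\ge\frac{ct_k}{q}\sum_E\Big(\int_E\phi_k\Big)^2\ge\frac{ct_kh_0^d}{qA}\ge\frac{ct_k^2}{NA}.$$

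For $k=1$ take $A=1$, and for $k=K$ take $A=h^d$. This shows that $\mathrm{Var}\,\mathbb G_1(s,a)\ge c\omega^2$. The fields $\mathbb G_j(\cdot,a)$ are independent over $j$ and $a$, and $\sum_aw_a^2\ge1/m$. The stated variance bound follows. ∎

### C.2 Proof of Theorem 3.3

Each target is a collection of values $\sum_aw_aQ(s,a)$, indexed by a subset of $\mathcal S$ times the probability simplex. Regard the Gaussian fields as functions on this index set.

Put $U_1=\sqrt B\|\bar\theta-\theta\|$ and $\mathbb G'_j=\sum_iO_{ji}\mathbb G^{(i)}$. The fields $\mathbb G'_1,\dots,\mathbb G'_B$ are i.i.d. copies of $\mathbb G$. Every row of $O$ after the first sums to zero. Theorem 3.2 therefore gives, with probability at least $1-C/N$,

$$\max_{j\le B}\big|U_j-\|\mathbb G'_j\|\big|\le C(h^p+N^{-c}\omega).$$

We next reduce to a finite index set. The field $\mathbb G$ is linear in a standard Gaussian vector $\xi$ of dimension at most $N$. Its first summand is piecewise polynomial, and the other summands have been smoothed by $P_1^a$. Hence it is Lipschitz in $(s,w)$, with constant at most $N|\xi|$, as long as $s$ stays in one cube of side $h$.

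Partition the product of each such cube with the simplex into sets of diameter at most $N^{-3}$. Choose one index in every set that contains one. This selects at most $N^C$ indices.

Let $\widetilde U_j$ be the maximum of $|\mathbb G'_j|$ over the selected indices. Since $\mathrm P(|\xi|>N)\le1/N$, we obtain

$$\max_{j\le B}|U_j-\widetilde U_j|\le\rho:=C(h^p+N^{-c}\omega)$$

with probability at least $1-C/N$.

Nazarov's inequality (Chernozhukov, Chetverikov & Kato 2017) applies to $k$ jointly Gaussian centered variables with variances at least $\underline\sigma^2$. It bounds the probability that their maximum lies in any interval of length $x$ by $x(\sqrt{2\log k}+2)/\underline\sigma$. Apply it to the selected coordinates and their negatives. The $\widetilde U_j$ have no atoms, and

$$\mathrm P\Big\{\min_{j\ge2}|\widetilde U_1-\widetilde U_j|\le2\rho\Big\}\le C\rho\sqrt{\log N}/\omega.$$

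Outside these exceptional events, $U_1$ has the same rank among the $U_j$ as $\widetilde U_1$ has among the $\widetilde U_j$. The latter rank is uniform on $\{1,\dots,B\}$. Coverage occurs when this rank is at most $(1-\alpha)B$, which proves (3.5).

For the widths, note that $\hat U\le\sqrt B\max_i\|\hat\theta^{(i)}-\theta\|$. By Proposition A.6(i), this is $O_{\mathrm P}(\epsilon)$.

In case (a), (S.8) with $\lambda=\log^{-2}N$ gives

$$h^p\sqrt{\log N}/\omega\lesssim\log^{-1/2}N,\qquad\epsilon\lesssim\epsilon_N(\log N)\log^{3/2}N.$$

In case (b), $h$ is admissible for small $\eta$. The choice of $\vartheta$ gives

$$h^p\lesssim N^{-1/2-c},\qquad\tau h^{-d/2}=\max(\Delta h^{-d/2},h^{2-d/2})\lesssim N^{-c}.$$

Thus $\epsilon\asymp\omega\asymp N^{-1/2}$, and the right side of (3.5) is polynomially small. ∎
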